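# Certifying Structural Graph Clustering Against Splitting and Merging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural graph clustering (SCAN), with similarity threshold ε and core threshold μ, can be manipulated by changing edges. Known attacks come without guarantees, so their failure says nothing about safety. We study the least number of edge changes that separate two cores of a cluster (the split radius), and the least number of insertions that make two vertices cores of one cluster (the merge radius). We fix a rational ε ∈ (0,1) and let the attacker create new vertices. Our main result is a polynomial-time algorithm that returns a lower bound on the split radius together with an attack whose size is within a factor O(μ/ε²) of that bound. It applies to every graph, at the exact thresholds, with or without deletions. It also gives a robust form of SCAN whose clusters survive every attack within a given budget. The dependence on μ is optimal up to a constant factor: for μ ≥ 6, a ratio of μ − 4 − δ is NP-hard for every δ > 0. Merging behaves differently. For every fixed μ ≥ ⌈16/ε⌉ + 4, the merge radius of an n-vertex graph is NP-hard to approximate within n^{1/3}. A constant ratio becomes possible if the returned attack only has to succeed at threshold ε − ρ, for a fixed ρ > 0.**

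***Index Terms*—Structural graph clustering, Certified robustness, Graph cut, Approximation algorithm, NP-Hard**

## I. Introduction

Clusters found in a network are used to recommend items, detect communities and flag anomalies. In many networks the users themselves create the edges, and some of them gain from a wrong clustering. It is therefore useful to know which parts of a clustering a small number of changes can overturn. We study this question for structural graph clustering (SCAN) [2], [3].

### A. Structural Graph Clustering

SCAN calls an edge **similar** if the neighborhoods of its endpoints have Cosine similarity at least ε. A vertex with at least μ − 1 similar edges is a **core**. Cores connected through similar edges form a cluster, and the remaining vertices are classified by how they attach to these cores. We call two vertices **linked** if they are cores of the same cluster.

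### B. Motivations

Li et al. [1] began the study of manipulating SCAN. They insert edges to enlarge the ε-neighborhood of one target vertex. They prove this problem NP-hard, with an ε that shrinks with the instance, and give a heuristic. Their stated purposes are to assess the robustness of SCAN and to prepare for robust clustering algorithms. They leave manipulations of whole clusters, such as merging, for later work.

Both purposes need more than an attack. A successful attack shows that a cluster is fragile. To show that a cluster is safe, we need a **certificate**: a lower bound on the size of every successful attack. A certificate is informative when some attack nearly meets it.

We seek such certificates for the two ways in which the linked relation can change, splitting and merging. These events are not local. One edit changes the similarity of many edges and can demote many cores, and the best attack may combine edits that lie far from both targets.

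### C. Contributions

Throughout, ε ∈ (0,1) is a fixed rational, and the attacker may attach edges to new vertices. Splitting is studied with and without deletions. Merging is studied for insertions only.

**Theoretical Results.** For μ ≥ 5, the split radius is at least as hard to approximate as vertex cover in (μ − 3)-uniform hypergraphs (Theorem 1). For μ ≥ ⌈16/ε⌉ + 4, the merge radius is NP-hard to approximate within $n^{1/3}$ (Theorem 2).

**Algorithmic Results.** We first show that every splitting attack can be imitated, at a loss of $O(1/\epsilon^2)$, by attaching leaves and repeating its deletions of similar edges. This turns splitting into a cut problem in which a vertex also fails when too few of its edges remain. We then round a linear program for this problem with loss $O(\mu)$.

The contributions are as follows.

- *A certificate for splitting* (Theorem 3, the main result). We compute a lower bound and an attack that differ by a factor $O(\mu/\epsilon^2)$. The factor does not depend on the size or degrees of the graph, and neither threshold is relaxed.
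- *A robust SCAN* (Corollary 1). For any budget $k$, we compute clusters that survive all attacks of size $k$. Every pair that is not put together can be separated with $O(\mu k/\epsilon^2)$ edits.
- *Limits of certification* (Theorems 1 and 2). Unless P = NP, the linear dependence on μ is necessary for splitting, and merging has no comparable certificate once μ ≥ ⌈16/ε⌉ + 4.
- *A certificate for merging with slack* (Theorem 4). We compute a lower bound at threshold ε and an attack that succeeds at threshold ε − ρ. Their ratio depends only on ε, μ and ρ.

### D. Related Work

**Clustering Manipulation.** The closest work is [1]. It observes that raising a degree lowers nearby similarities, and treats this as a side effect to be repaired. Our splitting attack is built on that effect. Dey and Medya [7] study the manipulation of vertex similarities by deletions. Crussell and Kegelmeyer [8] merge DBSCAN clusters by building bridges, and our merging attack also uses a bridge.

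**Certified Clustering.** Jia et al. [5] certify community detection against splitting and merging by randomized smoothing. Their guarantee concerns the smoothed algorithm rather than the original one. Bayati et al. [6] compute split and merge radii of Euclidean clusterings under distribution shift. Ruan et al. [4] maintain SCAN dynamically with slack in ε, using the fact that a similarity moves little until a degree-proportional number of updates occurs. Lemma 7 is a form of that fact. To our knowledge, no earlier work approximates either radius for SCAN.

**Cut Problems.** Cuts obtained by assigning levels to vertices were studied by Angel et al. [9] and Cabello et al. [10]. In those problems no vertex fails for lack of edges. Dewar et al. [11] show that deleting vertices together with their hyperedges gives an NP-hard cut problem and relate it to transversals; Theorem 1 uses the same connection. When one action may remove arbitrary edges, the natural linear programs have polynomial integrality gaps [12]. Our rounding uses three standard tools: cutting at a random distance [13], the doubling argument for knapsack covers [14], and the wrap-around rule [15].

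## II. Preliminary

### A. Structural Graph Clustering

Let $G(V,E)$ be a simple undirected graph with $n$ vertices. We follow the notation of [1]. The neighborhood $N_G[u]$ consists of $u$ and its neighbors. We write $d_G[u]=|N_G[u]|$ for the degree, and $d_G[u,v]=|N_G[u]\cap N_G[v]|$.

**Definition 1** (Similarity). For distinct vertices $u,v$, adjacent or not,
$$\sigma_G(u,v)=\frac{d_G[u,v]}{\sqrt{d_G[u]\,d_G[v]}}.$$
An edge $uv$ is *similar* if $\sigma_G(u,v)\ge\epsilon$.

Since $d_G[u,v]\le d_G[u]$, we have
$$\sigma_G(u,v)\le\sqrt{d_G[u,v]/d_G[v]}\le\sqrt{d_G[u]/d_G[v]}.\tag{1}$$

**Definition 2** (Core and Link). Let $\mu\ge2$ and put $q=\mu-1$. A *core* is a vertex with at least $q$ similar edges. Vertices $s,t$ are *linked* if they are joined by a path of similar edges all of whose vertices, including $s$ and $t$, are cores. In particular, $s$ is linked to itself exactly when it is a core.

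### B. Problem Formulation

An **attack** is a set of vertex pairs whose adjacency is changed, producing a graph $G'$. Its **size** is the number of pairs. It may use **fresh** vertices, which we regard as isolated vertices of $G$. An attack with no deletions is an **insertion attack**.

Let $p_v$ be the number of changed pairs containing $v$. We call $v$ **touched** if $p_v>0$. An attack of size $k$ touches at most $2k$ vertices, and
$$|d_{G'}[v]-d_G[v]|\le p_v\le k,\qquad |d_{G'}[u,v]-d_G[u,v]|\le p_u+p_v\le k+1.\tag{2}$$
A pair of untouched vertices keeps its similarity.

**Definition 3** (Radii). The *split radius* $\mathrm{split}(s,t)$ is the least size of an attack after which $s,t$ are not linked. It has two versions, one over insertion attacks and one over all attacks. The *merge radius* $\mathrm{merge}(s,t)$ is the least size of an insertion attack after which $s,t$ are linked.

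**Example 1.** Let $G$ be the complete graph on five vertices, with $\epsilon=0.6$ and $\mu=5$. All vertices are linked. Attach nine fresh leaves to one vertex. Its four old edges drop to similarity $\sqrt{5/14}<0.6$, and no core remains. Thus insertions alone can destroy a cluster, and they can demote untouched vertices.

**Remark.** Our hardness results and certificates also hold when fresh vertices are forbidden. The attacks returned by our algorithms do use them.

## III. Theoretical Results

Section III-A gives a construction shared by both reductions. Sections III-B and III-C treat splitting and merging. In this section, hidden constants may depend on ε and μ.

### A. Realizing a Similarity Pattern

**Lemma 1.** *Let $M$ be a graph in which each vertex has at most $\Delta\ge1$ neighbors and each edge is labeled strong, tight or weak. Let $L\ge1$ be an integer. In time polynomial in $|V(M)|$ and $L$, we can build a graph $G$ with $O(|V(M)|\,\Delta(L+\Delta))$ vertices that contains $M$ as an induced subgraph, such that for some integer $d>L$:*

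1. *Every $v\in V(M)$ has $d_G[v]=d$, and every tight edge $uv$ has $d_G[u,v]=\epsilon d$.*
2. *Every vertex outside $M$ is adjacent either to all vertices of $M$ or to at most two of them.*
3. *After any attack of size at most $L$, every undeleted strong edge is similar. Moreover, every similar edge with an endpoint in $M$ is a strong or tight edge of $M$.*

*Proof.* Put $g=2L+\Delta+3$. Let $d$ be the least multiple of the denominator of ε that exceeds both $L+g/\epsilon^2$ and $2g\Delta/(1-\epsilon)$. Write $c_{uv}=|N_M[u]\cap N_M[v]|\le\Delta+1$. Starting from $M$, add:

- $\epsilon d-g$ vertices adjacent to all of $M$;
- for each tight edge $uv$, $g-c_{uv}$ vertices adjacent only to $u$ and $v$;
- for each strong edge $uv$, $2g-c_{uv}$ vertices adjacent only to $u$ and $v$.

Each vertex of $M$ now has degree at most $\epsilon d+2g\Delta\le d$. Attach leaves to make it exactly $d$. The graph has at most $|V(M)|\,d$ vertices, and items 1 and 2 hold.

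For item 3, apply (2). After the attack, all degrees in $M$ lie in $[d-L,d+L]$. There are three cases.

- A strong edge has $d_{G'}[u,v]\ge\epsilon d+g-L-1\ge\epsilon(d+L)$.
- A pair in $M$ that is neither a strong nor a tight edge has $d_{G'}[u,v]\le\epsilon d-g+\Delta+L+2<\epsilon(d-L)$.
- For $v\in V(M)$ and $z\notin V(M)$, we have $d_G[z,v]\le\Delta+2$, so $d_{G'}[z,v]\le g$. By (1), $\sigma_{G'}(z,v)\le\sqrt{g/(d-L)}<\epsilon$. □

### B. Hardness of Splitting

Minimum vertex cover in $r$-uniform hypergraphs is NP-hard for $r=2$ [17]. For every $r\ge3$ and $\delta>0$, it is NP-hard to approximate within $r-1-\delta$ [16].

**Theorem 1.** *Fix a rational $\epsilon\in(0,1)$. Both versions of the split radius are NP-hard to compute for $\mu=5$. For each fixed $\mu\ge6$ and $\delta>0$, both are NP-hard to approximate within $\mu-4-\delta$.*

*Proof.* Take a nonempty $(\mu-3)$-uniform hypergraph with $L$ vertices and minimum cover size $c$. We build an instance with $\mathrm{split}(s,t)=c$.

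The graph $M$ contains $s$, $t$, and two copies $W_1,W_2$ of the hypergraph's vertex set. For each $i\in\{1,2\}$ and each hyperedge $f$, it contains $2L+q$ *gates*. Each of these gates has strong edges to $s$ and $t$, and tight edges to the copies of $f$'s vertices in $W_i$. So every gate has exactly $q$ edges in $M$. Let $G$ be given by Lemma 1.

*Cover ⇒ attack.* For each vertex of a minimum cover, insert an edge between its two copies. These copies gain degree but gain no common neighbor with any adjacent gate. Their tight edges therefore stop being similar. By Lemma 1(3), no gate is a core, and every similar edge at $s$ leads to a gate. Hence these $c$ insertions unlink $s$ and $t$.

*Attack ⇒ cover.* An attack of size less than $c$ touches fewer than $c$ vertices in one of $W_1,W_2$. Some hyperedge is untouched in that copy, and at least $q$ of its gates are untouched. All $q$ edges of $M$ at each such gate remain similar. These gates, $s$ and $t$ are therefore cores, and $s,t$ remain linked. □

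### C. Hardness of Merging

The next reduction uses a cascade. Touching a vertex with many tight edges breaks most of them, unless the other endpoints are touched as well.

**Theorem 2.** *Fix a rational $\epsilon\in(0,1)$ and an integer $\mu\ge\lceil16/\epsilon\rceil+4$. The merge radius is NP-hard to approximate within $n^{1/3}$.*

*Proof.* We reduce from 3-SAT [17]. Let the formula have $m\ge2$ clauses and variables $x_1,\dots,x_r$, with $r\le3m$. Put $\beta=\lceil16/\epsilon\rceil$ and $L=m^{10}$, so that $q\ge\beta+3$. Let $h$ be the least integer with $(\beta/2)^{h-1}>2L$. Since $\beta\ge16$, we have $\beta\le(\beta/2)^{4/3}$, and so $\beta^h=O(L^{4/3})$.

The graph $M$ has four parts.

- *Trees.* Each literal $\ell$ has a complete β-ary tree of depth $h$ with root $b_\ell$. Each clause $C$ has such a tree with root $a_C$. All tree edges are tight. Nodes of odd depth are *helpers*. Nodes of even depth, other than the roots $b_\ell$, are *spine nodes*.
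- *Chain.* There are *junctions* $s=j_0,j_1,\dots,j_r$ and $t$. Both $b_{x_i}$ and $b_{\neg x_i}$ are joined to $j_{i-1}$ and $j_i$. A path runs from $j_r$ through all spine nodes to $t$. All chain edges are strong.
- *Clause edges.* For each $\ell\in C$, weak edges join $b_\ell$ to all children of $a_C$.
- *Fillers.* These are leaves of $M$ attached by strong edges. Each junction gets $q$ fillers. Each tree node of even depth gets enough fillers to have exactly $q$ strong and tight edges in total. This is possible because it had at most $\beta+3$.

Helpers and fillers have fewer than $q$ strong and tight edges. Let $G_0$ be given by Lemma 1. The instance $G$ is $G_0$ with one new leaf attached to each $a_C$. Since $\Delta=O(m)$ and $|V(M)|=O(mL^{4/3})$, we have $n=O(m^2L^{7/3})=O(m^{76/3})$.

We view an attack on $G$ as an attack on $G_0$ that has $m$ more insertions and touches every $a_C$.

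*Satisfiable ⇒ $\mathrm{merge}(s,t)\le m$.* For each clause $C$, insert $a_Cb_\ell$ for one true literal $\ell\in C$. Each edge from $a_C$ to a child then has similarity
$$\frac{\epsilon d+1}{\sqrt{d(d+2)}}\ge\frac{\epsilon d+1}{d+1}\ge\epsilon.$$
The only other touched vertices of $M$ are roots of true literals. By Lemma 1, all junctions, all spine nodes and all roots of false literals are cores. The chain through the false literals links $s$ and $t$.

*$\mathrm{merge}(s,t)\le L-m$ ⇒ satisfiable.* Let $G'$ be the resulting graph. It differs from $G_0$ by at most $L$ insertions.

**Claim.** Let $v$ be a touched internal tree node whose edges to its children are all similar in $G'$. Then at least $\beta/2$ of its children are touched, unless $v=a_C$ and $v$ has been joined to $b_\ell$ for some $\ell\in C$.

To prove the claim, let $v$ have $p$ new neighbors, where $1\le p\le L<d$. An untouched child $u$ satisfies
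$$d_{G'}[u,v]\ge\epsilon\sqrt{d(d+p)}\ge\epsilon d+\epsilon p/3.$$
So $u$ is adjacent in $G_0$ to at least $\epsilon p/3$ of the new neighbors.

Outside the stated exception, a new neighbor $z\notin N_{G_0}[v]$ is adjacent in $G_0$ to at most two children of $v$. If $z\notin V(M)$, this follows from Lemma 1(2). If $z\in V(M)$, then $z$ is a child or filler of a single child of $v$, or it meets children of $v$ only through at most two chain edges. Double counting shows that at most $6/\epsilon\le\beta/2$ children are untouched. This proves the claim.

Now take a path that links $s$ and $t$ in $G'$. By Lemma 1(3), it uses only strong and tight edges and avoids helpers and fillers. It therefore follows the chain. It contains every spine node and exactly one literal root of each variable.

Each tree node on the path is a core, so all $q$ of its strong and tight edges are similar. Hence every edge of a tree whose root is on the path is similar.

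Suppose that a literal root on the path, or a child of some $a_C$, were touched. Applying the claim level by level gives at least $(\beta/2)^{h-1}>2L$ touched vertices, which is impossible. Thus each $a_C$ is touched while none of its children is. By the claim, $a_C$ has been joined to some $b_\ell$ with $\ell\in C$. This $b_\ell$ is touched, so it is off the path. Setting the literals off the path to true satisfies the formula.

The two cases differ by a factor of at least $m^9-1$. For large $m$, this exceeds $n^{1/3}=O(m^{76/9})$. □

## IV. Algorithmic Results

Sections IV-A to IV-C certify the split radius, and Section IV-D treats merging. Hidden constants are now absolute. The proofs appear in the Appendix.

### A. From Attacks to Plans

Let $H$ be the graph of similar edges of $G$, and put $K=\lceil6/\epsilon^2\rceil$. For an edge $e=uv$ of $H$, let $\tau(v,e)$ be the least integer $j$ with
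$$1+\frac{Kj}{d_G[v]}>\frac{\sigma_G(u,v)^2}{\epsilon^2}.$$
Then $1\le\tau(v,e)\le n$. Attaching $K\tau(v,e)$ leaves to $v$ makes $e$ dissimilar.

**Definition 4** (Plan). A *plan* consists of an integer level $\pi_v\ge0$ for each $v\in V$ and a set $D\subseteq E(H)$. In the insertion version we require $D=\emptyset$. The *cost* of the plan is $\sum_v\pi_v+|D|$. It *cuts* $e=uv$ if $e\in D$, or $\pi_u\ge\tau(u,e)$, or $\pi_v\ge\tau(v,e)$. It is *separating* if every $s$–$t$ path in $H$ contains a cut edge or a vertex with at most $q-1$ uncut edges.

Plans and attacks have the same power, up to a factor $O(1/\epsilon^2)$.

**Lemma 2.** *If an attack of size $k$ unlinks $s$ and $t$, there is a separating plan of cost at most $3k$.*

**Lemma 3.** *Given a separating plan of cost $c$, delete $D$. Then attach $K(\pi_v+D_v)$ fresh leaves to each $v$, where $D_v$ is the number of edges of $D$ at $v$. This attack unlinks $s$ and $t$ and has size at most $(2K+1)c$.*

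### B. Finding a Cheap Plan

**Relaxation.** We use nonnegative variables $x_{v,j}$ for $1\le j\le n$, $w_e$ and $y_v$. They stand for the events "$\pi_v\ge j$", "$e\in D$" and "$v$ has at most $q-1$ uncut edges". In the insertion version, $w_e=0$. For $e=uv$, write
$$z_e=x_{u,\tau(u,e)}+x_{v,\tau(v,e)}+w_e,$$
and let $a^+=\max(a,0)$. The program minimizes $\sum_{v,j}x_{v,j}+\sum_ew_e$ subject to
$$x_{v,1}\ge x_{v,2}\ge\dots\ge x_{v,n}\quad\text{for all }v,\tag{3}$$
$$\sum_{e\in E(H):\,v\in e}(y_v-z_e)^+\le(q-1)\,y_v\quad\text{for all }v,\tag{4}$$
$$\sum_{v\in P}y_v+\sum_{e\in P}z_e\ge1\quad\text{for all }s\text{–}t\text{ paths }P\text{ in }H.\tag{5}$$
Let LP denote its optimal value.

**Lemma 4.** *An optimal solution can be computed in polynomial time, and LP is at most the cost of any separating plan.*

**Rounding.** If $s$ and $t$ lie in different components of $H$, the empty plan is separating. Otherwise we work in their component.

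Let $\mathrm{dist}(v)$ be the least length of an $s$–$v$ path, where we count $z$ on its edges and $y$ on its vertices other than $v$. For every edge $e=uv$,
$$\mathrm{dist}(v)\le\mathrm{dist}(u)+y_u+z_e.\tag{6}$$
Define the intervals
$$I_v=[\mathrm{dist}(v),\,\mathrm{dist}(v)+y_v),\qquad J_{u,v}=[\mathrm{dist}(u)+y_u,\,\mathrm{dist}(v)).$$
An interval is empty if its right end does not exceed its left end.

We will choose a number $\theta\in[0,1)$ and demote every vertex $v$ with $\theta\in I_v$. Two losses of order $q$ can occur. First, demoting a vertex requires a choice of which $q-1$ edges to spare. Second, a non-core can have $q-1$ neighbors at unrelated distances, all of which are demoted by raising its level. A direct analysis multiplies these losses. The next lemma lets us avoid the product. Here $|\cdot|$ denotes total length.

**Lemma 5.** *For each vertex $v$, we can compute sets $A_{v,e}\subseteq I_v$, one for each edge $e$ of $H$ at $v$ and each a union of at most two intervals, such that:*

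1. *every $\theta\in I_v$ lies in $A_{v,e}$ for all but at most $q-1$ edges $e$ at $v$;*
2. *$|A_{v,e}|\le2z_e$;*
3. *$A_{v,e}=\emptyset$ unless $y_v<2q\,z_e$.*

For $e=uv$, put
$$B_e=A_{u,e}\cup A_{v,e}\cup J_{u,v}\cup J_{v,u}.$$
The *owner* of $e$ is the largest of the three terms of $z_e$, with ties broken against $w_e$.

The plan $P_\theta$ starts with all levels zero and $D=\emptyset$, and cuts each edge with $\theta\in B_e$ through its owner. If the owner is $w_e$, we put $e$ in $D$. If the owner is $x_{v,\tau(v,e)}$, we raise $\pi_v$ to at least $\tau(v,e)$.

**Lemma 6.** *Every $P_\theta$ with $\theta\in[0,1)$ is separating. For uniformly random θ, its expected cost is at most $15\mu\cdot\mathrm{LP}$.*

### C. Overall Algorithm

**Algorithm 1: Split Certificate**

**Input:** graph $G$, parameters $\epsilon,\mu$, vertices $s,t$
**Output:** lower bound $\lambda(s,t)$, attack $F$

1. Compute $H$ and the thresholds τ.
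2. Solve the program (3)–(5), and set $\lambda(s,t)=\mathrm{LP}/3$.
3. Compute the sets $B_e$. Their endpoints divide $[0,1)$ into polynomially many pieces.
4. Try one θ in each piece and keep the cheapest plan $P_\theta$.
5. Convert this plan into an attack $F$ by Lemma 3.

**Theorem 3.** *For every graph and either version of the split radius, Algorithm 1 runs in polynomial time. Its attack $F$, which may use fresh vertices, unlinks $s$ and $t$, and*
$$\lambda(s,t)\;\le\;\mathrm{split}(s,t)\;\le\;|F|\;\le\;\frac{675\,\mu}{\epsilon^2}\,\lambda(s,t).$$

The certificates for all pairs combine into a clustering algorithm. Given a budget $k$, form a graph on the vertices $v$ with $\lambda(v,v)>k$, joining $s$ and $t$ when $\lambda(s,t)>k$. Call its components the **$k$-robust clusters**. They shrink and subdivide as $k$ grows.

**Corollary 1.** *The $k$-robust clusters can be computed in polynomial time. After any attack of size at most $k$ in the chosen version, each of them consists of cores of a single SCAN cluster. Conversely, if no $k$-robust cluster contains both $s$ and $t$, then some attack of size at most $675\mu k/\epsilon^2$ unlinks them.*

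### D. Merging with Slack

The cascade in Theorem 2 is driven by very small changes in similarity. We now show that a fixed slack removes the hardness.

Fix a rational ρ with $0<\rho<\epsilon$. Put $\epsilon_1=\epsilon-\rho/2$ and $\eta=\rho\epsilon/6$. In an insertion attack, call $v$ **light** if $p_v\le\eta\,d_G[v]$, and **heavy** otherwise. Touched fresh vertices are heavy.

**Lemma 7.** *If $u$ and $v$ are light, then $\sigma_{G'}(u,v)\ge\sigma_G(u,v)-\eta$. If also $\sigma_{G'}(u,v)\ge\epsilon$, then $\sigma_G(u,v)\ge\epsilon_1$.*

Call a pair of distinct vertices of $V$ **near** if $\sigma_G(u,v)\ge\epsilon_1$. Its *price* is 0 if it is an edge and 1 otherwise. Let $\kappa(v)$ be the total price of the $q$ cheapest near pairs at $v$, or ∞ if there are fewer than $q$.

A **route** is a path $v_0,\dots,v_l$ of near pairs, with $l\ge0$. It has two costs.

- Its *full cost* is the total price of its pairs plus $\sum_{i\le l}\kappa(v_i)$.
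- Its *escape cost* is the total price of its pairs plus $\sum_{i<l}\kappa(v_i)+d_G[v_l]$.

The escape cost reflects the option of walking to a vertex of low degree and building a bridge from there.

Let Λ be the smaller of two numbers: the least full cost of an $s$–$t$ route, and the sum of the least escape costs of a route from $s$ and a route from $t$. Shortest-path computations give Λ and the routes that attain it.

**Lemma 8.** $\Lambda\le30\,\mathrm{merge}(s,t)/(\rho\epsilon^3)$.

**Lemma 9.** *We can construct an insertion attack of size $O(\mu^2\Lambda/(\rho^3\epsilon^7))$ that links $s$ and $t$ at threshold $\epsilon-\rho$.*

Taking $\lambda'=\rho\epsilon^3\Lambda/30$ gives the following result.

**Theorem 4.** *For fixed $\epsilon,\mu,\rho$, we can compute in polynomial time a number $\lambda'\le\mathrm{merge}(s,t)$, where the radius is taken at threshold ε. We can also compute an insertion attack of size $O(\mu^2\lambda'/(\rho^4\epsilon^{10}))$, possibly using fresh vertices, that links $s$ and $t$ at threshold $\epsilon-\rho$.*

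## V. Conclusion

For fixed parameters, the resistance of a SCAN cluster to splitting can be certified within a constant factor on every graph. For fixed ε, the best polynomial-time factor is $\Theta(\mu)$ unless P = NP. These certificates yield a clustering algorithm with a worst-case robustness guarantee. Resistance to merging is hard to approximate within a polynomial factor when μ ≥ ⌈16/ε⌉ + 4, but it can be certified within a constant factor if the attack is given slack in ε.

We have not optimized the constants or evaluated the algorithms experimentally. We do not know whether the dependence on ε in Theorem 3 is necessary. The approximability of merging without slack remains open for smaller μ and for attackers who can also delete edges.

## Appendix

**Proof of Lemma 2.** Set $\pi_v=p_v$ for $v\in V$, and let $D$ be the set of deleted edges of $H$. The cost is at most $3k$. We show that every uncut edge $e=uv$ remains similar.

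Write $\sigma=\sigma_G(u,v)$ and $\alpha=\max\{p_u/d_G[u],\,p_v/d_G[v]\}$. Since $e$ is uncut, $1+K\alpha\le\sigma^2/\epsilon^2$. Hence $\alpha\le(\sigma^2-\epsilon^2)/6$. As $\epsilon\le\sigma\le1$,
$$(\sigma+\epsilon)(\sigma+\epsilon+1/\sigma)\le4+2=6,$$
and therefore $\alpha(\sigma+\epsilon+1/\sigma)\le\sigma-\epsilon$.

Put $R=\sqrt{d_G[u]\,d_G[v]}$. By (1), $d_G[u]+d_G[v]\le(\sigma+1/\sigma)R$. Using (2),
$$d_{G'}[u,v]\ge\bigl(\sigma-\alpha(\sigma+1/\sigma)\bigr)R\ge\epsilon(1+\alpha)R\ge\epsilon\sqrt{d_{G'}[u]\,d_{G'}[v]}.$$
So $e$ is similar in $G'$. If the plan were not separating, some $s$–$t$ path would consist of uncut edges and of vertices with at least $q$ uncut edges. That path would link $s$ and $t$ in $G'$, a contradiction. □

**Proof of Lemma 3.** The size is $|D|+K(\sum_v\pi_v+2|D|)\le(2K+1)c$.

For $u,v\in V$, the attack does not increase $d_G[u,v]$, and $d_{G'}[v]\ge d_G[v]+K\pi_v$. So no edge of $G$ outside $H$ becomes similar. By the definition of τ, every cut edge is deleted or dissimilar.

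A vertex $v$ that receives leaves has $d_{G'}[v]>K>2/\epsilon^2$. Its new edges thus have similarity $\sqrt{2/d_{G'}[v]}<\epsilon$.

Hence all similar edges of $G'$ are uncut edges of $H$. Since the plan is separating, $s$ and $t$ are not linked. □

**Proof of Lemma 4.** Constraint (4) becomes linear with one extra variable for each term. Constraint (5) can be separated by a shortest-path computation. So the program is solvable in polynomial time.

Given a separating plan, set $x,w,y$ to the indicators of the events they stand for. Every cut edge then has $z_e\ge1$. If $y_v=1$, only the at most $q-1$ uncut edges at $v$ contribute to (4), and each contributes at most 1. If $y_v=0$, (4) is trivial. Constraints (3) and (5) hold by definition, and the objective is at most the cost of the plan. □

**Proof of Lemma 5.** If $y_v=0$, take all sets empty. Otherwise put $k_e=(1-z_e/y_v)^+$. By (4), $\sum_ek_e\le q-1$.

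Call $e$ *short* if $z_e\le y_v/(2q)$, and let $l$ be the number of short edges at $v$. Each short edge has $k_e\ge1-1/(2q)$. Any $q$ of them would contribute more than $q-1$, so $l\le q-1$, and together they contribute at least $l-\frac12$. With $b=q-1-l\ge0$, the other edges contribute at most $b+\frac12$.

Set $k'_e=1$ for short edges. For the other edges set
$$k'_e=(2k_e-1)^+=(1-2z_e/y_v)^+.$$
If at most $b$ of the latter values are positive, their sum is at most $b$. If more are positive, their sum is at most $2(b+\frac12)-(b+1)=b$. In both cases $\sum_ek'_e\le q-1$.

Regard $I_v$ as a circle. Lay half-open arcs of lengths $k'_ey_v$ end to end around it. Their total length is at most $(q-1)y_v$, so each point is covered at most $q-1$ times. Let $A_{v,e}$ be the complement of the arc of $e$. This gives item 1.

For a short edge, $A_{v,e}$ is empty, which gives item 3. For any other edge, $|A_{v,e}|=\min\{y_v,2z_e\}$, which gives item 2. □

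**Proof of Lemma 6.** *Separation.* Let $s=v_0,\dots,v_l=t$ be a path in $H$. Since $\mathrm{dist}(s)=0$, there is a last index $i$ with $\mathrm{dist}(v_i)\le\theta$.

If $\theta\in I_{v_i}$, then $v_i$ has at most $q-1$ uncut edges by Lemma 5(1). Otherwise $\theta\ge\mathrm{dist}(v_i)+y_{v_i}$. By (5), $\mathrm{dist}(t)+y_t\ge1>\theta$, so $i<l$. Then $\theta\in J_{v_i,v_{i+1}}$, and the edge $v_iv_{i+1}$ is cut.

*Cost.* For $e=uv$, at most one of $J_{u,v},J_{v,u}$ is nonempty, and by (6) its length is at most $z_e$. With Lemma 5(2), this gives $|B_e|\le5z_e$. The owner of $e$ is at least $z_e/3$. Hence $\Pr[e\in D]\le15w_e$.

Fix a vertex $v$ and a level $j\in\{1,\dots,n\}$, and put $\xi=3x_{v,j}$. Let $E_{v,j}$ be the set of edges $e$ at $v$ that are owned by $x_{v,\tau(v,e)}$ and have $\tau(v,e)\ge j$. By (3), each of them has $z_e\le\xi$. We have $\pi_v\ge j$ exactly when θ lies in
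$$U=\bigcup_{e\in E_{v,j}}B_e.$$

*Case 1: $|E_{v,j}|\le q-1$.* Then $|U|\le5(q-1)\xi$.

*Case 2: $|E_{v,j}|\ge q$.* Constraint (4) gives $q(y_v-\xi)\le(q-1)y_v$, so $y_v\le q\xi$. Consider $e=uv\in E_{v,j}$. Applying (6) in both directions gives
$$\mathrm{dist}(u)+y_u\ge\mathrm{dist}(v)-\xi,\qquad\mathrm{dist}(u)\le\mathrm{dist}(v)+y_v+\xi.$$
So $A_{v,e}$, $J_{u,v}$ and $J_{v,u}$ lie in the interval
$$W=[\mathrm{dist}(v)-\xi,\ \mathrm{dist}(v)+y_v+\xi].$$
The same inequalities show that the closure of $I_u$ meets $W$. If $A_{u,e}\ne\emptyset$, then $y_u<2q\xi$ by Lemma 5(3), so $A_{u,e}$ lies within distance $2q\xi$ of $W$. The interval $W$ does not depend on $e$. Therefore
$$|U|\le y_v+2\xi+4q\xi\le(5q+2)\xi.$$

In both cases, $\Pr[\pi_v\ge j]\le(15q+6)x_{v,j}\le15\mu\,x_{v,j}$. Summing over all $v$, $j$ and $e$ proves the lemma. □

**Proof of Theorem 3.** Lemmas 2 and 4 give $\mathrm{LP}\le3\,\mathrm{split}(s,t)$. The plan $P_\theta$ is constant on each piece, so by Lemma 6 the selected plan is separating and costs at most $15\mu\cdot\mathrm{LP}$. Since $2K+1\le15/\epsilon^2$, Lemma 3 gives
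$$|F|\le225\mu\cdot\mathrm{LP}/\epsilon^2=675\mu\,\lambda(s,t)/\epsilon^2.\qquad\square$$

**Proof of Corollary 1.** Run Algorithm 1 on all pairs. After an attack of size at most $k$, every pair with $\lambda>k$ is still linked. Being linked is transitive, which proves the first guarantee.

If no $k$-robust cluster contains both $s$ and $t$, then one of $\lambda(s,t)$, $\lambda(s,s)$, $\lambda(t,t)$ is at most $k$. The corresponding attack from Theorem 3 unlinks $s$ and $t$. □

**Proof of Lemma 7.** Insertions remove no common neighbor, so
$$\sigma_{G'}(u,v)\ge\sigma_G(u,v)/(1+\eta)\ge\sigma_G(u,v)-\eta.$$
Now suppose $\sigma_{G'}(u,v)\ge\epsilon$. By (1), the degrees of $u$ and $v$ in $G$ differ by a factor of at most $(1+\eta)/\epsilon^2\le2/\epsilon^2$. Hence $d_G[u]+d_G[v]\le(3/\epsilon)\sqrt{d_G[u]\,d_G[v]}$. By (2),
$$\sigma_{G'}(u,v)\le\sigma_G(u,v)+3\eta/\epsilon=\sigma_G(u,v)+\rho/2.\qquad\square$$

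**Proof of Lemma 8.** Take an optimal attack, of size $k$, and a path that links $s$ and $t$ in $G'$. Call a vertex *exposed* if it is heavy or has a similar edge to a heavy vertex in $G'$.

A heavy vertex $v$ has $d_{G'}[v]\le p_v(1+1/\eta)\le2k/\eta$. By (1), every exposed vertex therefore has degree at most $2k/(\eta\epsilon^2)=12k/(\rho\epsilon^3)$.

Let $v$ be a path vertex that is not exposed. By Lemma 7, all its similar edges in $G'$ are near pairs. It is a core, so $\kappa(v)\le p_v$. Note also that the path contains at most $k$ inserted edges and that $\sum_vp_v\le2k$.

If no path vertex is exposed, the path is a route of full cost at most $3k$. Otherwise, its part from $s$ to the first exposed vertex is a route of escape cost at most
$$3k+12k/(\rho\epsilon^3)\le15k/(\rho\epsilon^3).$$
The same holds from $t$, and the lemma follows. □

**Proof of Lemma 9.** If $\Lambda=0$, then $s$ and $t$ are already linked at threshold $\epsilon_1$, and we return the empty attack. Assume $\Lambda\ge1$, and put
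$$X=\frac{23\mu}{\rho\epsilon^2},\qquad T=\left\lceil\frac{\Lambda+X}{\eta}\right\rceil.$$
Call $v$ *small* if $d_G[v]<T/\epsilon_1^2$.

Consider the route or routes that attain Λ. If this is an $s$–$t$ route with no small vertex, keep all of it and perform only Step 1. Otherwise, keep the segment from $s$ to the first small vertex $a$, and the segment from $t$ to the first small vertex $b$. These vertices exist for escape routes, because their last vertices have degree at most Λ.

*Step 1.* Choose the pairs on the kept segments, and the $q$ cheapest near pairs at each of their vertices that is not small. Insert the chosen pairs that are missing. This takes at most Λ insertions. Each chosen pair is near and has an endpoint that is not small. By (1), both of its endpoints have degree at least $T$ in $G$.

*Step 2.* If $a\ne b$, make them adjacent. If either has degree less than $T$, attach fresh leaves to raise its degree to $T$. A vertex that receives leaves belongs to no chosen pair.

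Let $A$ and $B$ be the current neighborhoods of $a$ and $b$. Both contain $a$ and $b$. Since $\epsilon_1>\epsilon/2$,
$$T\le|A|,|B|\le4T/\epsilon^2+\Lambda+1\le5T/\epsilon^2.$$

*Step 3.* Choose sets $A=S_0,S_1,\dots,S_r=B$ that first grow to $A\cup B$ and then shrink to $B$, changing by at most $\lfloor\rho T\rfloor$ elements at a time. Since $\lfloor\rho T\rfloor\ge\rho T/2$, we can take $r+1\le23/(\rho\epsilon^2)$.

For each $i$, create $q$ fresh vertices, called stage $i$, adjacent to all of $S_i$. Make all the stages together a clique $Q$. Then $|Q|+1\le X$.

*Correctness.* Every $S_i$ contains $a$ and $b$. So the final neighborhoods of $a$, of $b$ and of a stage-$i$ vertex are $Q\cup A$, $Q\cup B$ and $Q\cup S_i$.

Thus the edges inside a stage, from $a$ to stage 0, and from $b$ to stage $r$ all have similarity 1. Consecutive stages have nested neighborhoods whose sizes are at least $T$ and differ by at most $\rho T$. Their similarity is at least $(1+\rho)^{-1/2}\ge\epsilon-\rho$. Hence, at threshold $\epsilon-\rho$, the vertices $a$, $b$ and those of $Q$ are cores, and $a$ is linked to $b$.

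An endpoint of a chosen pair gains at most $\Lambda+1+|Q|\le\eta T$ edges, so it is light. By Lemma 7, every chosen pair ends with similarity at least $\epsilon_1-\eta\ge\epsilon-\rho$. All vertices of the kept segments are therefore cores, and $s$ is linked to $t$.

*Size.* Since $|Q|\le X\le T$ and $T=O(\mu\Lambda/(\rho^2\epsilon^3))$, the number of insertions is at most
$$\Lambda+1+2T+|Q|\,(|Q|+10T/\epsilon^2)=O(XT/\epsilon^2)=O\bigl(\mu^2\Lambda/(\rho^3\epsilon^7)\bigr).\qquad\square$$

## References

[1] W. Li, M. Gao, D. Wen, H. Zhou, C. Ke, and L. Qin, "Manipulating structural graph clustering," in *ICDE*, 2022.

[2] X. Xu, N. Yuruk, Z. Feng, and T. A. J. Schweiger, "SCAN: A structural clustering algorithm for networks," in *KDD*, 2007.

[3] L. Chang, W. Li, L. Qin, W. Zhang, and S. Yang, "pSCAN: Fast and exact structural graph clustering," *IEEE Transactions on Knowledge and Data Engineering*, vol. 29, no. 2, 2017.

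[4] B. Ruan, J. Gan, H. Wu, and A. Wirth, "Dynamic structural clustering on graphs," in *SIGMOD*, 2021.

[5] J. Jia, B. Wang, X. Cao, and N. Z. Gong, "Certified robustness of community detection against adversarial structural perturbation via randomized smoothing," in *The Web Conference*, 2020.

[6] A. Bayati, S. M. Salapaka, and S. Talebi, "How much distribution shift can a clustering withstand? Exact split and merge certificates for structured transports," arXiv:2611.22000, 2026.

[7] P. Dey and S. Medya, "Manipulating node similarity measures in networks," arXiv:1910.11529, 2019.

[8] J. Crussell and P. Kegelmeyer, "Attacking DBSCAN for fun and profit," in *SDM*, 2015.

[9] E. Angel, E. Bampis, V. Chau, and A. Kononov, "Min-power covering problems," in *ISAAC*, 2015.

[10] S. Cabello, K. Jain, A. Lubiw, and D. Mondal, "Minimum shared-power edge cut," arXiv:1806.04742, 2018.

[11] M. Dewar, D. Pike, and J. Proos, "Connectivity in hypergraphs," arXiv:1611.07087, 2016.

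[12] P. Zhang and L. Tang, "Minimum label s-t cut has large integrality gaps," arXiv:1908.11491, 2019.

[13] N. Garg, V. V. Vazirani, and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications," *SIAM Journal on Computing*, vol. 25, no. 2, 1996.

[14] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *SODA*, 2000.

[15] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, 1959.

[16] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM Journal on Computing*, vol. 34, no. 5, 2005.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.
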